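\documentclass[aps,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Det}{Det}
\newcommand{\B}{{\cal B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{{\rm HS}}
\begin{document}

\title{Meson Theory of Large-$N$ Lattice QCD:\\
Staggered Quarks at Strong 't Hooft Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study ${\rm SU}(N)$ lattice gauge theory in $d\ge3$ dimensions, with
Wilson's plaquette action and a fixed number $N_f$ of dynamical
staggered quarks. The inverse 't Hooft coupling is positive and below a
constant depending only on $d$. The quark mass is any number $0<m\le1$
in lattice units. In this regime we prove Witten's description of the
limit $N\to\infty$ as a weakly coupled theory of mesons. Connected
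$k$-meson functions are $O(N^{1-k/2})$. At every spatial momentum the
limiting one-meson transfer operator is compact, so there is no
quark-antiquark continuum at any energy. The number of meson levels
grows exponentially with the energy. Exactly one flavor multiplet
becomes light as $m\to0$, with $m_\pi^2$ of order $m$. If $m\to0$ is
taken after $N\to\infty$, the leading-order correlation functions of
local meson fields at momenta of order $m_\pi$ converge, after
rescaling, to the tree diagrams of the ${\rm U}(N_f)$ chiral nonlinear
$\sigma$ model. The continuum limit of the gauge theory is not treated.
\end{abstract}
\maketitle

\section{Introduction}

Quantum chromodynamics with many colors is dominated by planar diagrams
\cite{thooft}. Assuming confinement, Witten \cite{witten} inferred from
these diagrams that the limit $N\to\infty$ is a theory of infinitely
many free and stable mesons, whose $k$-point couplings vanish as
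$N^{1-k/2}$. Chiral symmetry is expected to break spontaneously
\cite{cw}, so the lightest mesons should obey Weinberg's nonlinear
$\sigma$ model \cite{weinberg} at tree level. The heavy ones are expected
to have Hagedorn's exponential density of levels \cite{hagedorn}.

When he introduced the color-flavor transformation, Zirnbauer \cite{mrz}
proposed to look for a nonperturbative proof of Witten's picture on the
lattice. Transformations to meson fields act link by link, and they are
most effective when the plaquette term is absent. Saddle-point
calculations then give a chiral condensate and a pion \cite{strong,cft},
and chiral symmetry breaking was proved in that case for small $N$ by
Salmhofer and Seiler \cite{ss}. For fixed $N$ and heavy quarks,
convergent expansions isolate the lowest mesons \cite{fvo}. At fixed
strong 't Hooft coupling much is now known about the pure gauge theory:
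the large-$N$ limit of Wilson loops \cite{chatterjee}, the mass gap
\cite{szz}, and the area law \cite{cns}. These results do not determine
the spectrum of mesons made of light quarks. That spectrum is given by 't
Hooft's equation in two dimensions \cite{thooft}, and it is the subject
of simulations and bootstrap bounds \cite{numerics}. We know of no
earlier proof, in three or more dimensions, that it is discrete at all
energies or that it contains infinitely many levels.

Here we prove both statements for staggered quarks, together with the
weakness of the couplings and the reduction to the $\sigma$ model. The 't
Hooft coupling must be large, but it is finite and independent of the
quark mass $m\in(0,1]$. The lattice spacing and the number of flavors are
fixed, and $N\to\infty$ is always taken first. The plaquette term is
essential, because all levels except the pion recede to infinite energy
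when it is switched off.

The meson propagator satisfies a linear equation on the space of open
strings. This equation expresses a string at one time through strings at
the previous time, with coefficients that strongly suppress long strings.
Compactness of the transfer operator follows. To bound the number of
levels from below we need an inequality in the opposite direction. We
obtain it from Bose-Fermi coherent states of the kind used in \cite{mrz};
the color-flavor integral itself is not needed.

Several tools are borrowed. The loop equations are those of Makeenko and
Migdal \cite{mm}, and the view of large-$N$ excitations as small
oscillations is reviewed in \cite{yaffe}. Uniqueness of solutions at
strong coupling goes back to \cite{cgm,chatterjee}, the use of the
Bakry-\'Emery criterion in lattice gauge theory to \cite{szz}, and
reflection positivity to \cite{os}. Compactness through the improvement
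of a norm is modeled on Ruelle's transfer operators, and its passage to
Hilbert space on Lax's symmetrizable operators \cite{ruelle}.

Section~\ref{sec:largeN} constructs the large-$N$ limit and derives the
equations for strings. The meson spectrum is the subject of
Sec.~\ref{sec:spectrum}. Section~\ref{sec:chiral} treats the pion and the
$\sigma$ model, and Sec.~\ref{sec:summary} lists what remains open. The
coherent-state argument is in the Appendix.

\section{Lattice QCD at Large $N$}
\label{sec:largeN}

\subsection{Meson fields}

Let $d\ge3$ and $\Lambda=\{1-L,\dots,L\}^d$, with free boundary
conditions. Sites are written $x=(x_0,\vec x)$, unit vectors $\hat\nu$,
and $\epsilon(x)=(-1)^{x_0+\dots+x_{d-1}}$. An oriented link $e$ carries
$U_e\in{\rm SU}(N)$, and the reversed link carries
$U_{\bar e}=U_e^\dagger$. Fix phases $\eta_e=\overline{\eta_{\bar e}}$
whose product around every plaquette is $-1$. All choices are gauge
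equivalent, and the usual staggered signs correspond to $i\eta_e=\pm1$.
On site and color space put
\[
V_e=\eta_eU_e,\qquad A=\sum_{e=(x,y)}|x\rangle\langle y|\otimes V_e,
\qquad Q=m+iA,\qquad G=Q^{-1}.
\]
The operator $A$ is hermitian and anticommutes with $\epsilon$. Therefore
\begin{equation}
\Det Q>0,\qquad \|G\|\le1/m,\qquad \epsilon G\epsilon=G^\dagger,\qquad
G_{xy}=m(GG^\dagger)_{xy}\ \text{ if }\epsilon(x)=\epsilon(y).
\label{basic}
\end{equation}
The quark fields $\bar\chi,\chi$ are Grassmann variables with $N_f$
flavors. Brackets $\langle\cdots\rangle$ denote the normalized
expectation with weight $\exp(N\beta\sum_q\Tr U_q-\bar\chi Q\chi)$, where
$q$ runs over oriented plaquettes. Integrating out the quarks leaves a
probability measure
\begin{equation}
{\rm const}\times\exp\Big(N\beta\sum_q\Tr U_q\Big)(\Det Q)^{N_f}\,dU ,
\label{measure}
\end{equation}
with expectation $\E$. The trace over flavor is written $\tr$.

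\emph{All results below assume}
\[
d\ge3,\qquad 0<m\le1,\qquad 0<\beta\le\beta_0(d),\qquad N_f\text{ fixed},
\]
where $\beta_0(d)>0$ is sufficiently small. The positive constants $c,C$,
and those implied in $O(\beta)$, depend only on $d$. A subscript $m$
allows dependence on $m$.

A \emph{string} $\gamma$ is a lattice path without immediate reversals.
Its length is $|\gamma|$, its reverse is $\bar\gamma$, and $V_\gamma$ is
the ordered product along it. The empty string at $x$ is written $x$. A
general path is identified with the string obtained by erasing its
reversals, which does not change $V_\gamma$. For a string from $x$ to $y$
and a flavor matrix $f$, the meson field is
\[
M(\gamma,f)=i\,\bar\chi\,(X_\gamma\otimes f)\,\chi,\qquad
X_\gamma=\epsilon(x)\,|x\rangle\langle y|\otimes V_\gamma .
\]

\begin{theorem}[weak coupling]\label{thm:weak}
Let $N,L\to\infty$ in any manner. The limits
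\[
\Gamma(\gamma_1,\dots,\gamma_k)=\lim N^{-1}\E
\Tr(X_{\gamma_1}G\cdots X_{\gamma_k}G)
\]
exist and do not depend on $N_f$. The connected functions of
$M_j=M(\gamma_j,f_j)$ satisfy
\begin{equation}
\lim N^{-1}\langle M_1;\dots;M_k\rangle=-i^k\sum_\varsigma
\tr(f_{\varsigma_1}\cdots f_{\varsigma_k})\,
\Gamma(\gamma_{\varsigma_1},\dots,\gamma_{\varsigma_k}),
\label{planar}
\end{equation}
where $\varsigma$ runs over the $(k-1)!$ cyclic orderings.
\end{theorem}

Thus the fields $N^{-1/2}(M-\langle M\rangle)$ have connected $k$-point
functions $O(N^{1-k/2})$. In the limit they obey Wick's rule with
propagator $\tr(ff')\,\Gamma(\gamma,\gamma')$. The single flavor trace in
(\ref{planar}) is Zweig's rule. The proof occupies the next subsection.

\subsection{Loop equations}

By a \emph{trace} we mean a function $\Tr V_\ell$ with $\ell$ closed, or
a function $\Tr(X_{\gamma_1}G\cdots X_{\gamma_k}G)$. We first bound the
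fluctuations of traces. In the Hilbert-Schmidt metric ${\rm SU}(N)$ has
Ricci curvature $N/2$. Along a unit-speed geodesic in the space of link
variables, the second derivative of the plaquette action is at most
$16(d-1)N\beta$ in modulus. Moreover $\|\dot Q\|_\HS^2=2$, and $\ddot Q$
has trace norm at most $2$. The second derivative of $\ln\Det Q$ is
therefore at most $4/m^2$ in modulus. For $N$ large, depending on $m$ and
$N_f$, the measure (\ref{measure}) thus satisfies the Bakry-\'Emery
criterion with constant $N/4$ for every $L$. The gradient of a given
trace is $O(\sqrt N)$, uniformly in $L$. By Gaussian concentration
\cite[Sec.~4.4]{agz}, \emph{every centered moment of a trace is bounded
uniformly in $N$ and $L$}.

Pass to a subsequence along which $N^{-1}\E$ of every trace converges,
and write $\tau=\lim N^{-1}\E\Tr$. Expectations of products of normalized
traces factorize in the limit. For closed $\ell$, and for $\gamma$ from
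$x$ to $y$, put
\[
w(\ell)=\tau(V_\ell),\qquad g(\gamma)=\tau(V_\gamma G_{yx}),\qquad
\phi(\gamma)=\Gamma(\gamma,\gamma'),
\]
where the source $\gamma'$ is a fixed string. These functions are bounded
by $1$, $m^{-1}$ and $m^{-2}$.

Mark one link $e=(u,v)$ of a string $\gamma=\gamma_1e\gamma_2$. For any
function $\phi$ of strings define
\begin{equation}
\B\phi(\gamma)=\beta\sum_q\big[\phi(\gamma_1qe\gamma_2)-
\phi(\gamma_1\bar qe\gamma_2)\big]
-\sum_\ell\pm\,w(\ell)\,\phi(\gamma\setminus\ell).
\label{B}
\end{equation}
Here $q$ runs over the $2(d-1)$ plaquette loops that begin with $e$. The
second sum has one term for each other occurrence of $e$ (upper sign) or
$\bar e$ (lower sign) in $\gamma$. The loop $\ell$ is the piece of
$\gamma$ between the $u$-end of that occurrence and the $u$-end of the
marked link, and $\gamma\setminus\ell$ is $\gamma$ with that piece
removed. Note that $|\ell|\ge4$, that each length occurs at most twice,
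and that $\B$ preserves endpoints. The loop equations are
\begin{align}
w(\gamma)&=\B w(\gamma),\label{eqw}\\
g(\gamma)&=i\big[g(e\gamma_2)g(\gamma_1e)-g(\gamma_2)g(\gamma_1)\big]
+\B g(\gamma),\label{eqg}\\
\phi(\gamma)&=i\big[g(e\gamma_2)\phi(\gamma_1e)-g(\gamma_2)\phi(\gamma_1)\big]
+i(-1)^{|\gamma_1|}\big[\phi(e\gamma_2)g(\gamma_1e)+\phi(\gamma_2)g(\gamma_1)\big]
+\B\phi(\gamma).\label{eqphi}
\end{align}
In (\ref{eqw}) the string is closed and cyclically reduced, that is, it
has no reversal at its base point either. In (\ref{eqphi}) the source
must contain neither $e$ nor $\bar e$.

To derive these equations, let $Y_a$ be an orthonormal basis of
${\rm su}(N)$ and let $\partial_a$ be the derivative along
$U_e\mapsto\exp(tY_a)U_e$. Integrate by parts in
\[
\sum_a\E\,\partial_a\Tr(V_{\gamma_1}Y_aV_eV_{\gamma_2}H_{yx}),\qquad
H=1,\ G,\ GX_{\gamma'}G .
\]
Use $\sum_aY_aBY_a=-\Tr B+B/N$ and $\sum_aY_a\Tr(Y_aB)=-B+\Tr B/N$,
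divide by $-N^2$, and factorize. The marked link gives the left-hand
sides, and its other occurrences give the second sum in (\ref{B}). The
square brackets in (\ref{eqg}) and (\ref{eqphi}) come from
\[
\partial_aG_{yx}=-iG_{yu}Y_aV_eG_{vx}+iG_{yv}V_{\bar e}Y_aG_{ux}.
\]
The plaquette action, in which $U_q=-V_q$, gives the first sum in
(\ref{B}) and a term proportional to $\sum_q[w(q)-w(\bar q)]$. This term
vanishes because (\ref{measure}) is invariant under complex conjugation
of all $U_e$. The quark determinant contributes $O(1/N)$.

We next show that (\ref{eqw}) determines $w$. Let $\|\ell\|$ be the sum,
over unoriented links, of the modulus of the net number of traversals by
$\ell$. This quantity is subadditive when a loop is split, and it changes
by at most $4$ when a plaquette is inserted. The numbers
$c_n=4^n/(8n^2)$, $n\ge4$, increase and satisfy
\[
c_n\ge1,\qquad c_{n+4}\le256\,c_n,\qquad
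\sum_{j=4}^{n-4}c_jc_{n-j}\le c_n/6 .
\]
For $0<s\le1$ let $D_s$ be the set of functions on nonempty cyclically
reduced loops with $|w(\ell)|\le c_{|\ell|}s^{\|\ell\|}$. Extend them to
all closed paths by cyclic reduction, with value $1$ on the empty loop.
Mark the first link in (\ref{eqw}). Each splitting then cuts the loop
into two nontrivial loops, with at most one term per cutting point. If
$1024\,d\beta\le s^4/6$, the right-hand side of (\ref{eqw}) therefore
maps $D_s$ into itself. On $D_1$ it is a contraction by the factor
$2/6+1/6$ in the norm $\sup|w(\ell)|/c_{|\ell|}$. Every limit $w$ lies in
$D_1$, so it is the unique fixed point, and it lies in each of these sets
$D_s$. In particular,
\begin{equation}
|w(\ell)|\le4^{|\ell|}(C\beta)^{\|\ell\|/4}.
\label{area}
\end{equation}
By uniqueness, $w$ is independent of $N_f$ and invariant under all
lattice symmetries.

The function $(m+it)^{-1}$ is analytic near $[-2d,2d]$. Hence $G$ is
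within $C_me^{-c_mn}$, in operator norm, of a fixed polynomial in $A$ of
degree $n$. It follows that $w$ determines the limits of all traces, so
no subsequence was needed. It also follows that $g(\gamma)$ and
$\Gamma(\gamma,\gamma')$ have the lattice symmetries. We record the
bounds
\begin{equation}
\|G_{xy}\|\le C_me^{-c_m|x-y|},\qquad
\sum_{a\in\mathbb Z^d}|\Gamma(\gamma+a,\gamma')|\le m^{-2}.
\label{decay}
\end{equation}
The first comes from the polynomial approximation, and the second from
the Cauchy-Schwarz inequality and $\|G\|\le1/m$. Finally,
\[
\Big\langle\exp\sum_js_jM_j\Big\rangle=
\E\exp\Big(-\sum_{k\ge1}\frac{i^k}{k}\,(\Tr\otimes\tr)
\Big(\sum_js_jX_{\gamma_j}G\otimes f_j\Big)^k\Big).
\]
Expand the logarithm of this expression in cumulants of traces. First
cumulants give $N$ times the right-hand side of (\ref{planar}), up to
$o(N)$. All higher cumulants are $O(1)$. This proves
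Theorem~\ref{thm:weak}. (q.e.d.)

\subsection{Contraction of strings}

The bound $|g|\le1/m$ is useless for light quarks, so we improve it. The
chiral condensate per color and flavor is $\Sigma=g(x)$. By (\ref{basic})
we have $0<m\Sigma\le1$. The identity $QG=1$ gives, for every link,
\[
ig(e)=\kappa:=\frac{1-m\Sigma}{2d}\in[0,1/6].\qquad
\text{We put }Z=1-2\kappa .
\]

\begin{lemma}\label{lem:cond}
We have $\Sigma^2=\kappa(1-\kappa)(1+O(\beta))$ and $c\le\Sigma\le1/2$.
For every string, $|g(\gamma)|\le2^{|\gamma|}$.
\end{lemma}

If $|\gamma|$ is even, (\ref{basic}) and the Cauchy-Schwarz inequality
give $|g(\gamma)|\le\Sigma$. If $\gamma=e\gamma_2$ has odd length, mark
its first link in (\ref{eqg}):
\begin{equation}
(1-\kappa)\,g(\gamma)=-i\Sigma\,g(\gamma_2)+\B g(\gamma).
\label{odd}
\end{equation}
The operator $\B$ preserves the parity of the length. For the norm
$\|g\|=\sup_{|\gamma|\ {\rm odd}}2^{-|\gamma|}|g(\gamma)|$ it is bounded
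by $1/4+C\beta\le1/3$. As $\|g\|$ is finite, (\ref{odd}) yields
$\|g\|\le\Sigma^2$. For a single link the second sum in (\ref{B}) is
absent, so (\ref{odd}) reads $\kappa(1-\kappa)=\Sigma^2(1+O(\beta))$.
Hence $\Sigma\le1/2$. Then $\kappa\ge1/(4d)$, and so $\Sigma\ge c$.
(q.e.d.)

For a single link $e=(u,v)$, Eq.~(\ref{eqphi}) becomes
$Z\phi(e)=i\Sigma\,(\phi(v)-\phi(u))+\B\phi(e)$. If the source starts at
$x'$, the identity $QG=1$ gives
$m\phi(u)+i\sum_e\phi(e)=\delta_{ux'}g(\gamma')$, where $e$ runs over the
links leaving $u$. Provided that the source avoids these links, we obtain
the wave equation
\begin{equation}
\frac{Zm}{\Sigma}\,\phi(u)+\sum_{v\sim u}\big(\phi(u)-\phi(v)\big)
+\frac i\Sigma\sum_e\B\phi(e)=\frac Z\Sigma\,\delta_{ux'}\,g(\gamma').
\label{wave}
\end{equation}

We shall solve these equations by iteration. Let
$\lambda_0\le\lambda\le\beta^{-1/21}$, where $\lambda_0$ is a large
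constant depending on $d$. A \emph{weight} is a function
\[
\omega(\gamma)=\lambda^{h(x)}\prod_{e\in\gamma}\lambda^{a(e)},
\]
where $x$ is the starting point of $\gamma$, the function $h\ge0$ changes
by at most $1$ along a link, and $a(e)\in\{2,4\}$. Links are counted with
multiplicity. A relation
$\phi(\gamma)=\sum_\alpha b(\gamma,\alpha)\phi(\alpha)$ is called
\emph{contracting} if
$\sum_\alpha|b(\gamma,\alpha)|\,\omega(\alpha)\le\omega(\gamma)/2$.

\begin{lemma}\label{lem:contr}
(i) Equation (\ref{eqphi}) is contracting for every weight and every
marked link.

(ii) In a given set of strings, let some strings be declared terminal,
and let a contracting relation within the set be given for each of the
others. Then there are coefficients $K$, determined by the relations
alone, such that every bounded scalar or vector-valued solution satisfies
\begin{equation}
\phi(\gamma)=\sum_{\alpha\ {\rm terminal}}K(\gamma,\alpha)\phi(\alpha),
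\qquad\sum_\alpha|K(\gamma,\alpha)|\,\omega(\alpha)\le\omega(\gamma).
\label{K}
\end{equation}
\end{lemma}

For (i), consider the four terms in the square brackets of (\ref{eqphi}).
At most two of them contain $\gamma$ itself, and each of these has
coefficient $\kappa\le1/6$. In every other term, $j\ge1$ links have been
removed from one end. The weight drops by a factor of at least
$\lambda^{j}$, while the coefficient is at most $2^{j+1}$ by
Lemma~\ref{lem:cond}. The terms of $\B$ have total relative weight at
most $4d\beta\lambda^{16}+2\sum_{j\ge4}\lambda^{-2j}$. The sum of all
contributions is at most $1/3+C/\lambda\le1/2$.

For (ii), substitute the relations repeatedly for all nonterminal
strings. The total weighted sum of the moduli of the coefficients never
increases, and its nonterminal part is at least halved in every round.
The remainder tends to zero because $\omega\ge1$. (q.e.d.)

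\section{Meson Spectrum}
\label{sec:spectrum}

For a spatial momentum $p\in[-\pi,\pi]^{d-1}$ put
\[
\Gamma_p(\gamma,\gamma')=\sum_{a\in\mathbb Z^{d-1}}e^{-ip\cdot a}\,
\Gamma(\gamma+a,\gamma').
\]
Let $\theta$ be the reflection $x_0\mapsto1-x_0$. We extend $\Gamma_p$
bilinearly and the reversal of strings antilinearly. By \emph{the slice}
we mean the hyperplane $x_0=1$. The following two inequalities are proved
in the Appendix.

\begin{proposition}\label{prop}
Let $F$ be a finite linear combination of strings in the half space
$x_0\ge1$. Then $\Gamma_p(F,\theta\bar F)\ge0$. If $\alpha$ is a string
in the slice with steps $-\hat1$ and $-\hat2$ only, then
\begin{equation}
|\Gamma_p(F,\alpha)|^2\le4m^{-2}(2/\beta)^{|\alpha|}\,
\Gamma_p(F,\theta\bar F).
\label{dual}
\end{equation}
\end{proposition}

The one-meson space ${\cal H}_p$ is the Hilbert space spanned by vectors
$[\gamma]$, with $\gamma$ in the half space and
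$\langle[\gamma'],[\gamma]\rangle=\Gamma_p(\gamma,\theta\bar\gamma')$.
Each of its states stands for a multiplet of $N_f^2$ mesons. We have
$[\gamma+a]=e^{ip\cdot a}[\gamma]$ for spatial $a$, and
$\|[\gamma]\|\le1/m$ by (\ref{decay}). The transfer operator
$T_p[\gamma]=[\gamma+\hat0]$ is symmetric. Since $\|T_p^n[F]\|$ is
bounded in $n$, iterating $\|T_p[F]\|^2\le\|[F]\|\,\|T_p^2[F]\|$ shows
that $T_p$ is a well-defined self-adjoint contraction.

We write its nonzero eigenvalues as $\mu_j=\pm e^{-E_j(p)}$. The sign
reflects the usual alternation of staggered correlators in time. Let
${\cal N}_p(E)$ be the number of levels $E_j(p)\le E$, counted with
multiplicity.

\begin{theorem}[discrete spectrum]\label{thm:spec}
For every $p$ the operator $T_p$ is compact, and
\begin{equation}
e^{cE/|\ln\beta|}\le{\cal N}_p(E)\le Ce^{CE/|\ln\beta|}.
\label{hagedorn}
\end{equation}
The upper bound holds for all $E\ge0$, and the lower bound for all
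$E\ge E_0(d,m,\beta)$.
\end{theorem}

Every meson propagator is therefore a pure sum of one-particle terms. If
$\psi_j$ are the normalized eigenvectors, then
\[
\Gamma_p(\gamma+t\hat0,\theta\bar\gamma')=\sum_j
\langle[\gamma'],\psi_j\rangle\langle\psi_j,[\gamma]\rangle\,\mu_j^{\,t}
\qquad(t\ge1).
\]
In Witten's argument this is the step that required the assumption of
confinement.

\subsection{Absence of a continuum}
\label{sec:compact}

Take $\lambda=\beta^{-1/21}$ and $h(x)=x_0-1$. Put $a(e)=4$ for links in
the slice and $a(e)=2$ otherwise. Declare terminal the strings in the
slice and the empty strings at $x_0=2$.

A nonempty string that is not terminal has a link outside the slice. We
mark such a link and use (\ref{eqphi}). All plaquettes containing it lie
in the half space. For an empty string $v$ with $v_0\ge3$, we solve
(\ref{wave}) at $u=v-\hat0$ for $\phi(v)$. All other strings in that
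equation start at earlier times and have length at most $5$. By
Lemma~\ref{lem:cond} their total relative weight is at most
$C(1+\beta\lambda^{20})/\lambda\le1/2$.

These relations are homogeneous for all sources in $x_0\le0$, so they
hold for the vectors $[\gamma]$. Lemma~\ref{lem:contr} now gives
(\ref{K}) with $\phi(\gamma)=[\gamma]$.

Let ${\cal X}$ be the Banach space of sums $\sum\xi_\alpha\alpha$ over
terminal strings starting at $\vec x=0$, with norm
$\sum|\xi_\alpha|\lambda^{2|\alpha|}$. The map $J:\alpha\mapsto[\alpha]$
from ${\cal X}$ to ${\cal H}_p$ is bounded, and its range is dense by
(\ref{K}). Expand $[\gamma+\hat0]$ by (\ref{K}), and move each terminal
string to $\vec x=0$ at the cost of a phase. This defines an operator
${\cal K}$ on ${\cal X}$ with
\[
J{\cal K}=T_pJ .
\]
For terminal $\gamma$ and $\alpha$ we have
\begin{equation}
\omega(\gamma+\hat0)\le\lambda^{2+2|\gamma|},\qquad
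\omega(\alpha)\ge\lambda^{4|\alpha|}.
\label{gain}
\end{equation}
For $n\ge2$ split ${\cal K}={\cal K}_n+{\cal R}_n$ according to whether
the output string has $|\alpha|<n$ or $|\alpha|\ge n$. By (\ref{K}) and
(\ref{gain}),
\[
\|{\cal K}_n\|\le\lambda^2,\qquad\|{\cal R}_n\|\le\lambda^{2-2n}.
\]
The strings with $|\alpha|<n$ span a space ${\cal X}_n$ of dimension
$D\le(2d)^n$. For $|z|\le\lambda^{2n-3}$ we factorize
\[
1-z{\cal K}=(1-{\cal F}(z))(1-z{\cal R}_n),\qquad
{\cal F}(z)=z{\cal K}_n(1-z{\cal R}_n)^{-1}.
\]
The determinant $\Delta(z)$ of $1-{\cal F}(z)$ on ${\cal X}_n$ is
analytic. It satisfies $\Delta(0)=1$ and
$|\Delta|\le(1+2\lambda^{2n-1})^D\le\lambda^{2nD}$.

As $n$ is arbitrary, $(1-z{\cal K})^{-1}$ is meromorphic in the whole
plane. So is
\[
\langle J\xi,(1-zT_p)^{-1}J\xi\rangle=
\langle J\xi,J(1-z{\cal K})^{-1}\xi\rangle .
\]
The spectral measure of every vector $J\xi$ is therefore purely atomic,
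and $T_p$ has a basis of eigenvectors.

An eigenvector $\psi$ with eigenvalue $1/z$ gives a functional
$\langle\psi,J\,\cdot\,\rangle$ that annihilates the range of
$1-{\cal F}(z)$. Such a functional is determined by its restriction to
${\cal X}_n$, and it determines $\psi$. Hence $\Delta$ vanishes at $z$ to
an order at least equal to the multiplicity of the eigenvalue. By
Jensen's formula, $\Delta$ has at most $2nD$ zeros in
$|z|\le\lambda^{2n-4}$. Thus
\[
{\cal N}_p\big((2n-4)\ln\lambda\big)\le2n(2d)^n .
\]
This proves compactness and the upper bound in (\ref{hagedorn}).

\subsection{Exponentially many mesons}

Let ${\cal S}_n$ be the following set of $2^n$ strings in the slice. Each
starts at $x=(1,\vec0)$ and makes $n$ steps $\hat1$ and then $n$ steps
$\hat2$. It ends with $n$ pairs of steps, each pair being $\hat1\hat2$ or
$\hat2\hat1$. All these strings have length $4n$ and the same endpoint
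$y$. We study the equal-time matrix
\[
{\sf C}_{\gamma'\gamma}=\Gamma_p(\gamma,\bar\gamma')=
\sum_ae^{-ip\cdot a}\epsilon(a)\,
\tau\big(V_{\gamma+a}\,G_{y+a,y}\,V_{\gamma'}^\dagger\,G_{x,x+a}\big)
\qquad(\gamma,\gamma'\in{\cal S}_n).
\]

By the Cauchy-Schwarz inequality and (\ref{decay}), the norm of ${\sf C}$
is at most $C_m$ times that of the Gram matrix $w(\gamma\bar\gamma')$. If
$\gamma$ and $\gamma'$ differ in $k$ pairs, then
$\|\gamma\bar\gamma'\|=4k$. Using $|w|\le|w|^{1/100}$ and (\ref{area}) to
bound the row sums, we find for small $\beta$
\begin{equation}
\|{\sf C}\|\le C_m\,4^{8n/100}\big(1+(C\beta)^{1/100}\big)^n
\le C_m(3/2)^n .
\label{normC}
\end{equation}

Now consider a diagonal element. By (\ref{basic}), the matrices $G_{xx}$
and $G_{yy}$ are hermitian and bounded below by $m/(m^2+4d^2)$. The term
$a=0$ is thus bounded below by a positive constant independent of $n$.

Each term with fixed $a\ne0$ tends to zero as $n\to\infty$, uniformly in
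$\gamma$. To see this, approximate $G$ by a polynomial. The term becomes
a finite combination of values $w(\ell)$, where $\ell$ consists of
$\gamma+a$, $\bar\gamma$, and two paths of bounded length. For large $n$,
one of the two straight legs of $\gamma$ has no link in common with
$\gamma+a$. This is the first leg if $a$ is not parallel to $\hat1$, and
the second leg otherwise. So $\|\ell\|\ge n-O(1)$ and $|\ell|\le8n+O(1)$,
and $w(\ell)\to0$ by (\ref{area}) if $\beta$ is small.

By (\ref{decay}) and dominated convergence, there is a $b_m>0$ with
${\rm Re}\,{\sf C}_{\gamma\gamma}\ge2b_m$ for all large $n$. The singular
values of ${\sf C}$ then add up to at least $2b_m2^n$. In view of
(\ref{normC}), at least $c_m(4/3)^n$ of them exceed $b_m$. There is thus
a space of at least that dimension on which
$\|{\sf C}\xi\|\ge b_m\|\xi\|$.

For $\xi$ in this space put $F=\sum\xi_\gamma\gamma$, and let
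$B=2m^{-1}(2/\beta)^{2n}$. We use (\ref{dual}) twice, with
$\alpha=\bar\gamma'$. Applied to $F$ it gives
\[
b_m\|\xi\|\le2^{n/2}B\,\|[F]\| .
\]
In particular the map $\xi\mapsto[F]$ is injective. On the slice,
$\theta$ acts as translation by $-\hat0$, so that
$\Gamma_p(F+\hat0,\bar\gamma')=\langle[\gamma'],[F]\rangle$. Applied to
$F+\hat0$, inequality (\ref{dual}) therefore gives
\[
\|[F]\|^2\le2^{n/2}B\,\|\xi\|\,\|T_p[F]\| .
\]
Together these yield
$\|T_p[F]\|\ge b_m2^{-n}B^{-2}\|[F]\|\ge\beta^{5n}\|[F]\|$ for large $n$.
By the min-max principle,
${\cal N}_p(5n|\ln\beta|)\ge c_m(4/3)^n$. This completes the proof of
Theorem~\ref{thm:spec}. (q.e.d.)

\section{Chiral Limit}
\label{sec:chiral}

By Lemma~\ref{lem:cond} the condensate survives as $m\to0$:
\[
\Sigma=\frac{\sqrt{2d-1}}{2d}\,\big(1+O(\beta+m)\big).
\]
We now identify the Goldstone particle and its interactions. For a
momentum $k$ we write $\hat k^2=\sum_\nu(2-2\cos k_\nu)$.

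\subsection{The pion}

\begin{theorem}[pion]\label{thm:pion}
For every $p$ the operator $T_p$ has a simple eigenvalue $e^{-E_\pi(p)}$
with
\begin{equation}
2\cosh E_\pi(p)-2=\Big(\frac{Zm}\Sigma+\hat p^2\Big)\big(1+O(\beta)\big).
\label{disp}
\end{equation}
All other levels satisfy $E_j(p)\ge|\ln\beta|/22$. In particular
$m_\pi=E_\pi(0)$ obeys $cm\le m_\pi^2\le Cm$.
\end{theorem}

The last statement is the scaling law of Gell-Mann, Oakes and Renner
\cite{gmor}. For the proof, take the source to be the empty string at the
origin and put $\Pi(u)=\Gamma(u,0)$. Equation (\ref{eqphi}) now holds for
every link. Apply Lemma~\ref{lem:contr} to all strings in $\mathbb Z^d$,
with the first link marked and the empty strings terminal. Take $a(e)=2$
and $h(x)=|x-u|_1$. The kernel $K$ is translation invariant, and the term
containing $\B$ in (\ref{wave}) becomes $\sum_vr(u-v)\Pi(v)$, where
\begin{equation}
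\sum_v|r(v)|\,\lambda^{|v|_1}\le C\beta\lambda^{10}\qquad
(\lambda_0\le\lambda\le\beta^{-1/21}).
\label{r}
\end{equation}
The Fourier transforms on $\mathbb Z^d$ therefore satisfy
\begin{equation}
\tilde\Pi(k)=\frac{Z}{Zm/\Sigma+\hat k^2+\tilde r(k)} .
\label{Pi}
\end{equation}
It follows that $r$, like $\Pi$, is real and has the symmetries of the
cube. By (\ref{basic}) we have
$\tilde\Pi(0)=\tau((G^\dagger G)_{00})=\Sigma/m$. This is the chiral Ward
identity, and it forces $\tilde r(0)=0$.

Write $k=(k_0,p)$ and $\tilde r(k)=r_p(s)$ with $s=2\cos k_0$. By
(\ref{r}), $r_p$ is analytic and bounded by $C\beta\lambda^{10}\le1$ in
the disk $|s|<\lambda-1$. The denominator of (\ref{Pi}) is
\[
Zm/\Sigma+\hat p^2+2-s+r_p(s).
\]
By Rouch\'e's theorem it has exactly one zero in $|s|\le\lambda/2$, for
every admissible $\lambda$. This zero is simple and real. Taking
$\lambda=\lambda_0$, we get $|r_p'(s)|\le C\beta$ for
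$|s|\le\lambda_0/2$ from Cauchy's estimate. We also get
$|r_p(2)|\le C\beta\hat p^2$, because $r$ is even and $\tilde r(0)=0$.
The zero is thus $s=2\cosh E_\pi(p)$, with $E_\pi(p)>0$ as in
(\ref{disp}).

Now take $\lambda=\beta^{-1/21}$, and let $o$ be the empty string at
$(1,\vec0)$. Shifting the contour of the $k_0$ integral gives
\[
\langle[o],T_p^{\,t-1}[o]\rangle=\int_{-\pi}^{\pi}\frac{dk_0}{2\pi}\,
e^{ik_0t}\,\tilde\Pi(k_0,p)=a_pe^{-tE_\pi(p)}+O\big((3/\lambda)^t\big)
\]
as $t\to\infty$, with $a_p\ne0$. Hence $e^{-E_\pi(p)}$ is an eigenvalue.
It is the only one of modulus greater than $3/\lambda$ whose eigenspace
is not orthogonal to $[o]$.

It remains to consider an eigenvector $\psi\perp[o]$, with eigenvalue
$\mu$. The function $\phi(\gamma)=\langle\psi,[\gamma]\rangle$ vanishes
on all empty strings. We return to the weight and the kernel of
Sec.~\ref{sec:compact}. Let $\|\phi\|$ be the supremum of
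$\lambda^{-2|\gamma|}|\phi(\gamma)|$ over strings in the slice. It is
finite, and it is nonzero by (\ref{K}). Only strings with $|\alpha|\ge1$
contribute to (\ref{K}), so for $\gamma$ in the slice
\[
|\mu\,\phi(\gamma)|\le\lambda^{-2}\omega(\gamma+\hat0)\,\|\phi\|
=\lambda^{2|\gamma|-1}\|\phi\| .
\]
Thus $|\mu|\le1/\lambda$. The pion level is therefore simple, and every
other level is at least $\ln(\lambda/3)\ge|\ln\beta|/22$. (q.e.d.)

By cubic symmetry the denominator of (\ref{Pi}) equals
$Zm/\Sigma+\rho\sum_\nu k_\nu^2+O(|k|^4)$ for small complex $k$, with a
constant $\rho=1+O(\beta)$. It vanishes at $k=(im_\pi,\vec0)$. Hence, for
fixed $k\in\mathbb R^d$,
\begin{equation}
\lim_{m\to0}\ \frac m\Sigma\,\tilde\Pi(m_\pi k)=\frac1{1+k^2}.
\label{free}
\end{equation}

\subsection{Nonlinear $\sigma$ model}

To generate the higher correlation functions we let the quark mass vary
slowly in space. Fix momenta $k_1,\dots,k_n\in\mathbb R^d$ and flavor
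matrices $f_j^\pm$. Let $\mathbb A$ be the finite-dimensional algebra of
polynomials, with flavor matrices as coefficients, in commuting symbols
$z_j$ with $z_j^2=0$. The symbol $z_j$ represents an infinitesimal plane
wave. Accordingly we define derivations by $\partial_\nu z_j=ik_{j\nu}z_j$
and translations by $t_a=\exp(a\cdot\partial)$. Put
\[
h_\pm=1+\sum_jz_jf_j^\pm,\qquad\delta=m_\pi .
\]
Let $G^h$ be the propagator obtained when the mass $m$ at the site $x$ is
replaced by $m\,t_{\delta x}h_{\epsilon(x)}$. It is a polynomial in the
$z_j$. Define $\sigma_\pm\in\mathbb A$ by
\[
\tau(G^h_{xx})=t_{\delta x}\,\sigma_{\epsilon(x)},
\]
where the trace is over color only and the measure is still
(\ref{measure}). The coefficients of $\sigma_\pm$ generate the Fourier
transforms of the connected functions (\ref{planar}) for local fields, at
the momenta $m_\pi k_j$ and with one factor of $m$ per source. The sums
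over positions converge by (\ref{decay}).

\begin{theorem}[low-energy limit]\label{thm:sigma}
As $m\to0$ we have $\sigma_\pm/\Sigma\to W^{\pm1}$ in $\mathbb A$, where
$W$ is the unique element with constant term $1$ that solves
\begin{equation}
2\sum_\nu\partial_\nu(W^{-1}\partial_\nu W)=h_+W-W^{-1}h_- .
\label{sigma}
\end{equation}
\end{theorem}

Equation (\ref{sigma}) is the field equation of the chiral Lagrangian
$\tr(\partial W\cdot\partial W^{-1}-h_+W-h_-W^{-1})$. Its solution in
powers of the source is the sum of the tree diagrams. The solution exists
and is unique because, on a monomial of total momentum $k$, the linear
part of the equation is a nonzero multiple of $1+k^2$.

We begin the proof with the exact equations. The derivation of
(\ref{eqg}) applies to ${\bf g}(\gamma)=\tau(V_\gamma G^h_{yx})$, with
the flavor matrices in the order written there. With the first link
$e=(u,v)$ of $\gamma=e\gamma_2$ marked, it gives
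\begin{equation}
{\bf g}(\gamma)=i\,{\bf g}(\gamma)\,{\bf g}(e)
-i\,{\bf g}(\gamma_2)\,{\bf g}(u)+\B{\bf g}(\gamma).
\label{matrix}
\end{equation}
This equation does not contain $m$. For strings $\gamma$ that start at
the origin we have ${\bf g}(\gamma+x)=t_{\delta x}g_{\epsilon(x)}(\gamma)$,
with $\mathbb A$-valued functions $g_\pm$. We identify a link leaving the
origin with its unit vector $e$, and put $j_e=ig_+(e)$. Since $G^h$ is a
right inverse at an even site and a left inverse at an odd site,
\begin{equation}
\sum_ej_e=1-mh_+\sigma_+,\qquad
\sum_e(1-t_{-\delta e})j_e=m(\sigma_-h_--h_+\sigma_+).
\label{ward}
\end{equation}
The second equation is the difference of the two identities.

It suffices to prove convergence along a subsequence of any given
sequence $m\to0$. By Lemma~\ref{lem:cond} and Theorem~\ref{thm:pion} we
may assume that $\Sigma\to\Sigma_0>0$, that $m/\delta^2\to\mu_0>0$, and
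that $g\to g^0$ pointwise. As $|g(\gamma)|\le2^{|\gamma|}$, the last
convergence also holds in the norm $\sup24^{-|\gamma|}|g(\gamma)|$.

Using that norm, regard (\ref{matrix}) as an equation for $g_\pm$ on
nonempty strings, with parameters $\sigma_\pm$ and $\delta$. It is solved
by $g^0$ when $\sigma_\pm=\Sigma_0$ and $\delta=0$. The derivative of its
right-hand side at this point has norm at most
\[
\tfrac16+\tfrac16+\tfrac1{48}+2\sum_{j\ge4}24^{-j}+C\beta<\tfrac12 .
\]
By the implicit function theorem, $g_\pm$ is locally a unique analytic
function of $\sigma_\pm$ and $\delta$. Only the constant terms in
$\mathbb A$ need to be close to the base point, since all other terms can
be made small by rescaling the $z_j$. For small $m$ in our sequence the
true solution is therefore given by this function. We change variables to
\[
\sigma_+=\Sigma_0W,\qquad\sigma_-=\Sigma_0SW^{-1},
\]
and study the analytic function $j_e(S,W,\delta)$.

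To do so we make a local chiral rotation. Let ${\sf r}(x)$ be
$t_{\delta x}W$ on even sites and $1$ on odd sites. Define ${\sf l}(x)$
with the parities exchanged, and substitute
${\bf g}(\gamma)={\sf r}(y)\,\tilde{\bf g}(\gamma)\,{\sf l}(x)^{-1}$.
This leaves $j_e$ unchanged and replaces $(\sigma_+,\sigma_-)$ by
$(\Sigma_0,\Sigma_0S)$. In (\ref{matrix}) it inserts
${\sf l}(u)^{-1}{\sf r}(v)$ in the middle of the first product and
${\sf l}(v)^{-1}{\sf r}(u)$ in the middle of the second. After
translation of $u$ to the origin, each insertion equals either $1$ or
\[
1\pm\delta\,W^{-1}(e\cdot\partial)W+O(\delta^2).
\]
The implicit function theorem applies to the new equation as well. We
draw two conclusions.

First, $j_e(S,W,0)=j(S)$ does not depend on $W$. By cubic symmetry it
does not depend on $e$ either, and $j(1)=1/(2d)$. The linearized equation
has scalar coefficients, so the derivative of $j$ at $S=1$ is
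multiplication by a number $j'$. For a single link, (\ref{matrix}) reads
$j-j^2=\Sigma_0^2S+i\B\tilde{\bf g}(e)$. Hence
$(1-1/d)\,j'=\Sigma_0^2+O(\beta)\ne0$.

Second, at $S=1$ and $\delta=0$ the solution $\tilde{\bf g}=g^0$ is
scalar. Its derivative in $\delta$ solves a linear equation with scalar
coefficients, whose inhomogeneous term is a scalar multiple of
$W^{-1}(e\cdot\partial)W$. By cubic symmetry,
\[
j_e(1,W,\delta)=\frac1{2d}-\frac{b\,\delta}2\,W^{-1}(e\cdot\partial)W
+O(\delta^2),
\]
where the number $b$ does not depend on $n$, on the momenta, or on $W$.

Since $\sum_ee=0$, the function $\delta^{-2}\sum_e(1-t_{-\delta e})j_e$
is analytic at $\delta=0$ for every $S$. Divide the second equation of
(\ref{ward}) by $\delta^2$. As $m\to0$ the system (\ref{ward}) then tends
to a system whose first equation is $2d\,j(S)=1$, and whose second
equation at $S=1$ is
\begin{equation}
b\sum_\nu\partial_\nu(W^{-1}\partial_\nu W)
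=\mu_0\Sigma_0\,(h_+W-W^{-1}h_-).
\label{limit}
\end{equation}
To find $b$, take $n=1$, $k_1\ne0$ and $h_\pm=1\pm z_1$. Then
$\sigma_\pm=\Sigma\mp z_1m\tilde\Pi(\delta k_1)$. By (\ref{free}),
$S\to1$ and $W\to1-z_1/(1+k_1^2)$. Substitution in (\ref{limit}) gives
$b=2\mu_0\Sigma_0$, so (\ref{limit}) coincides with (\ref{sigma}).

For general $n$ we use induction on the degree in the $z_j$. The constant
terms of $S$ and $W$ tend to $1$. Their coefficients at a monomial of
total momentum $k$ solve a linear system, whose inhomogeneous part is a
continuous function of the parameters and of the coefficients of lower
degree. The matrix of this system tends to a triangular one with nonzero
diagonal entries $2dj'$ and $b(1+k^2)$. Hence all coefficients converge.
In the limit the first equation forces $S=1$, and the second is
(\ref{sigma}). (q.e.d.)

\section{Summary and Outlook}
\label{sec:summary}

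At strong but finite 't Hooft coupling, and for quark masses $0<m\le1$,
the meson fields of staggered lattice QCD in $d\ge3$ dimensions become
free as $N\to\infty$. Their spectrum is discrete and infinite at every
momentum, and its growth is exponential on the energy scale $|\ln\beta|$.
A single multiplet becomes light with the quarks. To leading order in
$1/N$, its low-energy correlation functions are those of the classical
chiral $\sigma$ model.

The constant $\beta_0$ produced by the proofs is very small, and nothing
is said about the weak-coupling region where the continuum limit lies.
The spectral statements concern $N=\infty$. At finite $N$ most of the
heavy mesons should turn into resonances of width $O(1/N)$. Proving this,
or exchanging the limits $m\to0$ and $N\to\infty$, would need estimates
beyond those given here. The glueball spectrum has not been analyzed.

\section{Appendix}

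Here we prove Proposition~\ref{prop}. We work at finite $N$ and $L$.
Since $\Gamma$ does not depend on $N_f$, we take $N_f=2$ and the flavor
matrix $f=|1\rangle\langle2|$. Determinants now include flavor.

Choose the phases so that $\eta_e=1$ on the links crossing the reflection
plane, and $\eta_{\theta e}=-\eta_e$ on all others. Fix the gauge $U_e=1$
on the crossing links. Identify the lower half of $\Lambda$ with the
upper half by $\theta$. A prime denotes evaluation at
$U'_e=U_{\theta e}$. Then $V'_e=-V_{\theta e}$, and
\[
Q=\begin{pmatrix}Q_+&iP\\ iP&Q_+'^{\,\dagger}\end{pmatrix},
\]
where $Q_+$ is the restriction of $Q$ to the upper half and $P$ projects
on the slice. With $a=PQ_+^{-1}P$, regarded as an operator on the slice,
we have
\[
\Det Q=\overline{\Det Q'_+}\ \Det Q_+\ \Det(1+a'^\dagger a).
\]
Including the crossing plaquettes, the two halves are coupled by the
kernel
\begin{equation}
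\langle a',u'|a,u\rangle=\Det(1+a'^\dagger a)\,
\exp\Big(N\beta\sum_e\Tr u_e'^{\,\dagger}u_e\Big),
\label{kernel}
\end{equation}
evaluated at $u_e=V_e$ and $u'_e=V'_e$. The sum runs over the oriented
links of the slice.

We regard $a$ and all $u_e$ as independent complex matrices. Then
(\ref{kernel}) is the overlap of Bose-Fermi coherent states, which are
holomorphic in $a$ and $u$:
\[
|a,u\rangle=\Big(\bigoplus_k\wedge^ka\Big)\otimes
\Big(\bigoplus_k\frac{(\sqrt{N\beta}\,u)^{\otimes k}}{\sqrt{k!}}\Big).
\]
All inner products here are of Hilbert-Schmidt type. Let $S_+$ be the
plaquette action of the upper half, and put
\[
\Omega=\int dU_+\,e^{S_+}\Det Q_+\ |a,V\rangle .
\]
The partition function is ${\cal Z}=\|\Omega\|^2$.

Let $\Omega_F$ be the derivative of $\Omega$ at $s=0$ when $Q_+$ is
replaced by $Q_++sX_F\otimes f$, both in the determinant and in $a$. On
the lower half $X_\gamma'^{\,\dagger}=-X_{\theta\bar\gamma}$, because
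$V'_e=-V_{\theta e}$ and $\theta$ reverses $\epsilon$. Differentiating
the full determinant twice and using $\tr f=0$, we get
\begin{equation}
\|\Omega_F\|^2={\cal Z}\,\E\Tr(X_FGX_{\theta\bar F}G).
\label{normF}
\end{equation}

Next we construct a vector that represents the insertion of a string
$\alpha=e_1\cdots e_n$ from $x$ to $y$ in the slice. Adding
$tX_\alpha\otimes f^\dagger$ to $Q_+$ has the same effect on the full
determinant as adding it to $a'^\dagger$. Each matrix element of
$V_{e_k}$ can in turn be produced by differentiating (\ref{kernel}) with
respect to $\overline{u'_{e_k}}$. We therefore define
\[
\Xi_\alpha=\int dU_+\,e^{S_+}\Det Q_+\ {\cal D}_\alpha|a,u\rangle\Big|_{u=V},
\qquad
{\cal D}_\alpha=\epsilon(x)\sum_{i_0,\dots,i_n}
\frac{\partial}{\partial a_{(y,i_n,1),(x,i_0,2)}}
\prod_{k=1}^n\frac1{N\beta}\,
\frac{\partial}{\partial(u_{e_k})_{i_{k-1}i_k}} .
\]
The indices of $a$ are site, color and flavor. By construction,
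\begin{equation}
\langle\Xi_\alpha,\Omega_F\rangle=-{\cal Z}\,\E\Tr(X_FGX_\alpha G).
\label{pair}
\end{equation}

It remains to bound these vectors. Let $\alpha'$ be a spatial translate
of $\alpha$, running from $x'$ to $y'$, with color indices
$j_0,\dots,j_n$. To compute
$\langle\Xi_\alpha,\Xi_{\alpha'}\rangle/{\cal Z}$, apply the two
differential operators to (\ref{kernel}), divide by (\ref{kernel}), and
take the expectation $\E$.

In the determinant, the first derivatives vanish because they are
off-diagonal in flavor. The second derivative gives
\[
R_{(x',j_0),(x,i_0)}\ \tilde R_{(y,i_n),(y',j_n)},\qquad
R=(1+a'^\dagger a)^{-1},\quad\tilde R=(1+aa'^\dagger)^{-1}.
\]
The two blocks of $G$ that connect the slice with its mirror image are
$-i(1-R)$ and $-i(1-\tilde R)$. Hence $\|R\|,\|\tilde R\|\le2/m$.

In the exponential, we regard the color indices of the two strings as
indices of $\mathbb C^N\otimes\mathbb C^N$. A link of $\alpha$ alone
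gives the unitary $V_e\otimes1$, and a link of $\alpha'$ alone gives
$1\otimes\overline{V'_e}$. A common link gives
\[
V_e\otimes\overline{V'_e}+\beta^{-1}P_0,
\]
where $P_0$ is the orthogonal projector on
$\sum_i|i\rangle\otimes|i\rangle$. Because the steps are $-\hat1$ and
$-\hat2$ only, no link is repeated within a string, and the common links
occur in the same order in both strings. The sum over the inner indices
is therefore an ordered product of these operators, of norm at most
$(2/\beta)^n$. Consequently
\[
|\langle\Xi_\alpha,\Xi_{\alpha'}\rangle|\le{\cal Z}\,(2/\beta)^n\,
\E\,\|R_{x'x}\|_\HS\,\|\tilde R_{yy'}\|_\HS ,
\]
where the norms refer to color. By the Cauchy-Schwarz inequality, the sum
over all translates $\alpha'$ is at most
${\cal Z}\,(2/\beta)^n\,4N/m^2$. For every finitely supported function
$\xi$ on $\mathbb Z^{d-1}$, and $L$ large, Schur's test gives
\[
\Big\|\sum_b\xi(b)\,\Xi_{\alpha+b}\Big\|^2\le
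{\cal Z}\,(2/\beta)^n\,\frac{4N}{m^2}\sum_b|\xi(b)|^2 .
\]
Combine this with (\ref{normF}) and (\ref{pair}), and let $N,L\to\infty$.
We obtain $\Gamma(F,\theta\bar F)\ge0$ and
\[
\Big|\sum_b\overline{\xi(b)}\,\Gamma(F,\alpha+b)\Big|^2\le
4m^{-2}(2/\beta)^n\,\Gamma(F,\theta\bar F)\sum_b|\xi(b)|^2 .
\]
Finally, take $\xi(b)=e^{-ip\cdot b}$ on a large cube and replace $F$ by
$\sum_b\xi(b)(F+b)$. Divide the two inequalities by the volume of the
cube and by its square, respectively, and let the cube grow. The limits
exist by (\ref{decay}), and they are the two assertions of
Proposition~\ref{prop}. (q.e.d.)

\end{document}
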